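# A closed formula for nonlinearizing two-parameter eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ringh and Jarlebring showed that a linear two-parameter eigenvalue problem is equivalent to a nonlinear eigenvalue problem (NEP) at every point where a certain bordered matrix is nonsingular. The substance of their theorem is the existence of a local analytic eigenpair of the eliminated equation, which they obtain from the complex implicit function theorem. We prove the theorem, under the same assumption, by writing this eigenpair down. The formula consists of an adjugate and a binomial series, and it is verified by a few lines of linear algebra. No implicit function theorem, fixed-point argument or contour integral is needed. The formula also gives an explicit region in which the nonlinearity is analytic.

## 1. Introduction

The subject of this paper is the *two-parameter eigenvalue problem*: Given $A_1,A_2,A_3\in\mathbb C^{n\times n}$ and $B_1,B_2,B_3\in\mathbb C^{m\times m}$, find scalars $\lambda,\mu$ and nonzero vectors $x,y$ with

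$$0=(A_1+\lambda A_2+\mu A_3)x=:A(\lambda,\mu)x,\tag{1.1a}$$

$$0=(B_1+\lambda B_2+\mu B_3)y=:B(\lambda,\mu)y.\tag{1.1b}$$

The classical reference is Atkinson [1]. Ringh and Jarlebring [12] proposed to eliminate (1.1b), which for fixed $\lambda$ is a generalized eigenvalue problem (GEP) in $\mu$. Fix $c\in\mathbb C^m$, and suppose that the functions $g$ and $y$ satisfy

$$B(\lambda,g(\lambda))\,y(\lambda)=0,\qquad c^Ty(\lambda)=1.\tag{1.2}$$

Then (1.1a) turns into the *nonlinear eigenvalue problem* (NEP)

$$M(\lambda)x:=(A_1+\lambda A_2+g(\lambda)A_3)x=0.\tag{1.3}$$

Their main result [12, Theorem 2.2] states that (1.1) and (1.3) are equivalent, with $g$ and $y$ locally analytic, at points where $c^Ty=1$ and

$$J(\lambda,\mu,y):=\begin{bmatrix}B(\lambda,\mu)&B_3y\\ c^T&0\end{bmatrix}\tag{1.4}$$

is nonsingular. All the difficulty lies in the existence of $g$ and $y$ [12, Lemma 2.1].

The idea of our proof is to freeze $\mu$ at its known value $\mu_0$ and to consider the matrix $\operatorname{adj}(B(\lambda,\mu_0))B_3$. This is the shift-and-invert transformation of the GEP with its denominator cleared. At the given point it is a multiple of a rank-one projector. At nearby points, a binomial series corrects it to an exact rank-one projector, whose range is spanned by the desired eigenvector.

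Our contribution is the resulting formula for $(g,y)$ and the proof of the equivalence theorem that it provides (Section 2.1). As in [12], the matrix $B_3$ may be singular, and nothing is assumed about the other eigenvalues of the GEP. We also recover the criterion for singularity of $J$ from [12], and evaluate the formula for quadratic and square-root nonlinearities (Sections 2.2–2.3).

We now review the known proofs that a simple eigenpair depends analytically on a parameter; see [4] for a survey. The first group applies the implicit function theorem, either to the bordered system [10, 12], to the characteristic polynomial [2, 9], or to Riccati equations [4, Section 3.2]. Such a proof can be very brief, but only because the existence statement is a special case of the theorem being cited. The second group solves the nonlinear equation directly, by majorizing a power series [11] or by a fixed-point iteration [14]. This requires a convergence estimate for a nonlinear recursion. The third group integrates the resolvent around the eigenvalue; see [7, Chapter II] and [4, Section 3.3]. This requires Cauchy's theory and, in our setting, a preliminary argument that the pencil is regular and the eigenvalue simple. The proof below has none of these steps. Its only limit process is one fixed power series, which is dominated by the geometric series.

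The individual ingredients are known. The plan of applying an analytic projector of constant rank to the unperturbed eigenvector is taken from the third group [7]. The rank-one structure of the adjugate at a simple eigenvalue is classical [2, 3]. The proofs in [2, 9] use it at the *perturbed* eigenvalue, which must then be constructed first, whereas we use it only at the unperturbed one. The correction of an approximate projector is an instance of the matrix sign function [13], [5, Chapter 5], and appears in the form used here in, e.g., [8, Proposition 3.1]. To our knowledge, these ingredients have not previously been combined into an existence proof.

The following elementary facts are used throughout. Let $X\in\mathbb C^{m\times m}$, and let $\operatorname{adj}(X)$ be its transposed matrix of cofactors (equal to $1$ if $m=1$). It vanishes exactly when $\operatorname{rank}X\le m-2$. Cofactor expansion [6, Section 0.8] gives, for all $b\in\mathbb C^m$,

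$$X\operatorname{adj}(X)=\operatorname{adj}(X)X=\det(X)I,\qquad \det\begin{bmatrix}X&b\\c^T&0\end{bmatrix}=-c^T\operatorname{adj}(X)\,b.\tag{1.5}$$

If $\|X-I\|<1$ in the spectral norm, we set

$$X^{-1/2}:=\sum_{k=0}^\infty\binom{-1/2}{k}(X-I)^k.\tag{1.6}$$

The coefficients are at most one in modulus, so the series converges absolutely and locally uniformly, and its sum is analytic in $X$. By Vandermonde's identity, its square is $\sum_k\binom{-1}{k}(X-I)^k=\sum_k(I-X)^k=X^{-1}$.

## 2. Nonlinearization

### 2.1. Existence and equivalence

By a *branch through* $(\lambda_0,\mu_0,y_0)$ we mean a pair of functions $(g,y)$ that are analytic and satisfy (1.2) in a neighborhood of $\lambda_0$, with $g(\lambda_0)=\mu_0$ and $y(\lambda_0)=y_0$. These are the three properties required in [12, Lemma 2.1].

We write $B_0:=B(\lambda_0,\mu_0)$ and $J_0:=J(\lambda_0,\mu_0,y_0)$, and introduce the polynomials

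$$p(\lambda):=\det B(\lambda,\mu_0),\qquad K(\lambda):=\operatorname{adj}(B(\lambda,\mu_0))\,B_3.$$

The argument $\lambda$ is omitted when no confusion can arise.

**Lemma 2.1 (Explicit branch).** *Suppose that $B_0y_0=0$, that $c^Ty_0=1$, and that $J_0$ is nonsingular. Then the formulas*

$$S:=\frac{2K}{\operatorname{tr}K}-I,\qquad P:=\frac12\left(I+S\,(S^2)^{-1/2}\right),\tag{2.1}$$

$$y:=\frac{Py_0}{c^TPy_0},\qquad g:=\mu_0-\frac{p}{c^TKy}\tag{2.2}$$

*are well defined near $\lambda_0$ and give a branch through $(\lambda_0,\mu_0,y_0)$.*

*Proof.* We first evaluate at $\lambda_0$. Either $\operatorname{adj}(B_0)=0$, or the kernel of $B_0$ is spanned by $y_0$. Since $B_0\operatorname{adj}(B_0)=0$, in both cases $\operatorname{adj}(B_0)=y_0w^H$ for some $w\in\mathbb C^m$. Thus $K(\lambda_0)=y_0w^HB_3$, and (1.5) gives

$$\operatorname{tr}K(\lambda_0)=w^HB_3y_0=c^TK(\lambda_0)y_0=-\det J_0.\tag{2.3}$$

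This number is nonzero, so $\Pi:=K(\lambda_0)/\operatorname{tr}K(\lambda_0)$ is a projector onto the span of $y_0$. Hence $S(\lambda_0)^2=(2\Pi-I)^2=I$ and $P(\lambda_0)=\Pi$.

By (1.6), the matrix $P$ is therefore analytic in a disk around $\lambda_0$. It commutes with $K$, being a limit of polynomials in $K$. It is a projector, because $(2P-I)^2=S^2(S^2)^{-1}=I$. Its rank equals its trace, which is continuous, so the rank is one throughout the disk.

At $\lambda_0$ we have $p=0$ and $Py_0=y_0$, and the denominators in (2.2) are $1$ and $-\det J_0$. They remain nonzero in a smaller disk. There $y$ and $g$ are analytic, with $c^Ty=1$, $y(\lambda_0)=y_0$ and $g(\lambda_0)=\mu_0$.

Finally, $y$ spans the range of $P$, which $K$ maps into itself. Hence $Ky=\theta y$, where $\theta=c^TKy\ne0$. Multiplying by $B(\lambda,\mu_0)$ and using (1.5), we get $pB_3y=\theta B(\lambda,\mu_0)y$. Consequently,

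$$B(\lambda,g)\,y=B(\lambda,\mu_0)y-\frac p\theta B_3y=0.\qquad\square$$

We can now prove [12, Theorem 2.2]. We add that the branch is locally unique, so that (2.2) describes the same functions as those used in [12].

**Theorem 2.2 (Equivalence).** *Let $(\lambda_0,x,\mu_0,y_0)\in\mathbb C\times\mathbb C^n\times\mathbb C\times\mathbb C^m$, with $c^Ty_0=1$ and $J_0$ nonsingular. The following are equivalent.*

1. *The quadruplet $(\lambda_0,x,\mu_0,y_0)$ solves the two-parameter problem (1.1).*
2. *There is a branch $(g,y)$ through $(\lambda_0,\mu_0,y_0)$ for which $(\lambda_0,x)$ solves the NEP (1.3).*

*Moreover, any two branches through $(\lambda_0,\mu_0,y_0)$ agree near $\lambda_0$.*

*Proof.* If a branch exists, then (1.2) at $\lambda_0$ is (1.1b). Conversely, (1.1b) yields a branch by Lemma 2.1. For every branch we have $M(\lambda_0)=A(\lambda_0,\mu_0)$, so (1.3) at $\lambda_0$ is (1.1a). This proves the equivalence.

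If $(g,y)$ and $(\tilde g,\tilde y)$ are two branches, then

$$J(\lambda,\tilde g,y)\begin{bmatrix}\tilde y-y\\ \tilde g-g\end{bmatrix}=\begin{bmatrix}B(\lambda,\tilde g)\tilde y-B(\lambda,g)y\\ c^T\tilde y-c^Ty\end{bmatrix}=0.$$

The matrix on the left equals $J_0$ at $\lambda_0$, and is therefore nonsingular nearby. $\square$

The proof of the main theorem is now complete, and the rest of the section contains by-products. First, identity (2.3) explains the assumption on $J_0$. The next result contains Theorem 2.3 and Corollary 2.4 of [12].

**Theorem 2.3 (Singularity and Jordan chains).** *Suppose that $B_0y_0=0$ and $c^Ty_0=1$. Then $J_0$ is nonsingular exactly when $\mu_0$ is a simple root of $\mu\mapsto\det B(\lambda_0,\mu)$. If in addition $c^Tz\neq0$ for all nonzero $z\in\ker B_0$, then $J_0$ is singular exactly when the Jordan chain equation $B_0u+B_3y_0=0$ has a solution $u$.*

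*Proof.* The derivation of (2.3) did not use that $J_0$ is nonsingular. By Jacobi's formula, the derivative of $\det B(\lambda_0,\mu)$ at $\mu_0$ is $\operatorname{tr}(\operatorname{adj}(B_0)B_3)$. This equals $-\det J_0$ by (2.3), which gives the first claim.

Under the additional assumption, $\ker B_0$ is one-dimensional. Then $y_0w^H=\operatorname{adj}(B_0)\ne0$, and $w^HB_0=0$ by (1.5). The range of $B_0$ is therefore the hyperplane $\{b:w^Hb=0\}$. By (2.3), it contains $B_3y_0$ exactly when $\det J_0=0$. $\square$

Since the branch is explicit, we can also read off a region in which the NEP is analytic.

**Corollary 2.4 (Region of analyticity).** *Under the assumptions of Lemma 2.1, let $\Omega$ be the connected component containing $\lambda_0$ of the open set*

$$\{\lambda\in\mathbb C:\ \operatorname{tr}K(\lambda)\ne0,\ \ \|S(\lambda)^2-I\|<1\}.$$

*Then $g$ extends analytically to $\Omega$ by*

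$$g=\mu_0-\frac{p}{\operatorname{tr}(KP)},\tag{2.4}$$

*and $B(\lambda,g(\lambda))$ is singular for every $\lambda\in\Omega$.*

*Proof.* As in Lemma 2.1, on the connected set $\Omega$ the matrix $P$ is an analytic rank-one projector that commutes with $K$. Hence $KP=\theta P$ with $\theta=\operatorname{tr}(KP)$, which agrees with $c^TKy$ near $\lambda_0$.

Suppose that $\theta=0$ at some point. There $SP=-P$, so $(S^2-I)P=0$, and (1.6) gives $(S^2)^{-1/2}P=P$. Then $P^2=\frac12(P+SP)=0$, which is impossible for a rank-one projector.

Thus (2.4) is analytic in $\Omega$. Multiplying $KP=\theta P$ from the left by $B(\lambda,\mu_0)$ gives $B(\lambda,g)P=0$. $\square$

### 2.2. The formula for quadratic eigenvalue problems

As a first illustration, suppose that the assumptions of Lemma 2.1 hold and that $B_3$ has rank one. Then $K/\operatorname{tr}K$ is a projector wherever it is defined, so $S^2=I$ and no correction takes place. Formula (2.4) reduces to the rational function $g=\mu_0-p/\operatorname{tr}K$.

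For the example in [12, Section 2.2] we have

$$B(\lambda,\mu)=\begin{bmatrix}-\mu&\lambda\\ \lambda&-1\end{bmatrix},\qquad p=\mu_0-\lambda^2,\qquad K=\begin{bmatrix}1&0\\ \lambda&0\end{bmatrix}.$$

Hence $g(\lambda)=\lambda^2$, and (1.3) is the quadratic eigenvalue problem $(A_1+\lambda A_2+\lambda^2A_3)x=0$.

### 2.3. The formula for square-root nonlinearities

The series (1.6) does contribute in the setting of [12, Lemma 2.6], where

$$B(\lambda,\mu)=\begin{bmatrix}\mu&q_1(\lambda)\\ q_2(\lambda)&\mu\end{bmatrix}$$

with affine functions $q_1$ and $q_2$. Let $\mu_0^2=q_1(\lambda_0)q_2(\lambda_0)\ne0$, and assume that the corresponding eigenvector can be normalized by $c^Ty_0=1$. Then $J_0$ is nonsingular by Theorem 2.3. On $\Omega$, let $\rho$ be the principal square root of $q_1q_2/\mu_0^2$. We find

$$S=-\frac1{\mu_0}\begin{bmatrix}0&q_1\\q_2&0\end{bmatrix},\qquad S^2=\rho^2I,\qquad K=\mu_0(I+S),\qquad P=\frac12\Big(I+\frac S\rho\Big).$$

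Since $p=\mu_0^2(1-\rho^2)$ and $\operatorname{tr}(KP)=\mu_0(1+\rho)$, formula (2.4) gives $g=\mu_0\rho$. This is the branch of $\sqrt{q_1q_2}$ that takes the value $\mu_0$ at $\lambda_0$.

For $q_1=1$ and $q_2=\lambda$, the region $\Omega$ is the disk $|\lambda-\lambda_0|<|\lambda_0|$, which has the branch point $\lambda=0$ on its boundary. The bound $1$ in Corollary 2.4 therefore cannot be replaced by a larger constant.

## 3. Conclusions and outlook

We have proved the equivalence theorem of [12], under its original assumptions, from the cofactor identities (1.5) and the binomial series (1.6).

The proof of Lemma 2.1 uses the parameter $\lambda$ only through the analytic dependence of the matrices on it. With $\mu_0$, $y_0$ and $c$ held fixed, the same formulas therefore give an eigenpair that is jointly analytic in $\lambda$ and the entries of $B_1,B_2,B_3$, near their given values. This is the dependence on the $B$-matrices that underlies the conditioning analysis in [12, Section 4].

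We have used (2.1)–(2.2) only as a theoretical tool. Whether these formulas lead to a numerically stable way of evaluating $g$ has not been investigated here.
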